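# Global Oracle Properties of supSCAD Multi-classification with Many Classes and Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The supSCAD multinomial logistic regression selects variables by applying the SCAD penalty to the largest coefficient of each predictor. Its oracle property is known for an unspecified local minimizer, with a fixed number $K$ of classes and $d^4/n\to0$, where $d$ is the number of predictors. We prove the property for the unconstrained global minimizer, allowing $K$ and the number $s$ of relevant predictors to diverge and $d$ to grow exponentially in a power of $n$. The critical order of both the tuning parameter and the signal is $\sqrt{(K+\log d)/n}+sK/n$. This order is sharp for minimization over sparse models, and sharp within a factor $\sqrt{\log K}$ for unconstrained minimization. Although the penalty uses the supnorm, the signal must be measured by its root mean square across classes. Asymptotic normality holds when $sK/\sqrt n\to0$, and this rate cannot be improved. The minimizer can be computed by solving $O(\log d)$ convex programs.

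**Keywords** *diverging number of classes; global minimizer; logistic regression; SCAD; supnorm; variable selection*

## 1 Introduction

Classification with many categories arises in tumor subtyping, cell-type annotation and text analysis. The predictors often outnumber the observations, and the number of classes may also be large. A predictor can be discarded only if it is irrelevant to every class, so selection has to act on groups of coefficients.

Li and Zhang (2021) introduced the supSCAD penalty for this purpose, combining SCAD (Fan and Li, 2001) with the supnorm. Following Fan and Peng (2004), they showed that if $K$ is fixed and $d^4/n\to0$, then some local minimizer of the penalized negative log-likelihood is root-$(n/d)$ consistent, sparse and asymptotically normal. Their theorems exclude $d>n$ and do not say which local minimizer is meant.

More is known for scalar responses. Zhang and Zhang (2012) analyzed global solutions of concave penalized least squares. For likelihoods, Fan and Lv (2011) and Kwon and Kim (2012) obtained oracle local solutions with $d>n$, but their global results require $d\le n$ or a restriction on the model size. Loh and Wainwright (2017) showed that the oracle estimator is the only stationary point in generalized linear models, under an $\ell_1$ side constraint and $n\gtrsim s^3\log d$. Fan et al. (2014), Wang et al. (2014) and Fan et al. (2018) gave algorithms that reach the oracle estimator.

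For a diverging number of classes, Abramovich et al. (2021) derived minimax misclassification rates. Under regularity conditions like ours, Tian et al. (2023) bounded the Euclidean error of the multinomial LASSO by $K^{5/2}\sqrt{s\log(Kd)/n}$ when $n\gtrsim K^5s\log(Kd)$. They use a reference class and class-specific supports, and need no signal condition. Neither result is an oracle property.

In this paper, we show that the supSCAD objective has a unique global minimizer, equal to the maximum likelihood estimator on the true model. No side constraint or incoherence condition is needed. The growth condition is linear in $sK$ up to logarithms, and the Euclidean error is $O_p(K\sqrt{s/n})$. We also prove lower bounds for the tuning parameter, the signal and the sample size needed for normality. To our knowledge, this is the first oracle theorem for the unconstrained global solution of a nonconvex penalized multinomial likelihood with $d>n$, and the first to determine the dependence on $K$.

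Section 2 states the theory, Section 3 treats computation, and Section 4 discusses limitations. The regularity conditions and the proofs of the theorems are in the Appendix.

## 2 Methodology

### 2.1 The supSCAD Penalty

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be i.i.d. copies of $(\mathbf x,y)$, where $\mathbf x=(1,x_1,\dots,x_d)^T$ and
$$P(y=k\mid\mathbf x)=p_k(\mathbf x;\beta^\star),\qquad p_k(\mathbf x;\beta)=\frac{\exp(\beta_k^T\mathbf x)}{\sum_{l=1}^K\exp(\beta_l^T\mathbf x)}.$$
The parameter space $\mathcal B$ consists of the $K\times(d+1)$ matrices whose columns sum to zero. Rows are written $\beta_k$ and columns $\beta_{(j)}$, $j=0,\dots,d$. The supSCAD objective is
$$R(\beta)=L(\beta)+\sum_{j=1}^dJ_\lambda(\|\beta_{(j)}\|_\infty),\qquad L(\beta)=-\frac1n\sum_{i=1}^n\log p_{y_i}(\mathbf x_i;\beta).$$
Here $J_\lambda(0)=0$ and $J_\lambda'(r)=\min\{\lambda,(a\lambda-r)_+/(a-1)\}$ for a fixed $a>2$. Thus $J_\lambda(r)=\lambda r$ for $r\le\lambda$, and $J_\lambda(r)=\Lambda:=(a+1)\lambda^2/2$ for $r\ge a\lambda$.

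The support of $\beta$ is $\{j\ge1:\beta_{(j)}\ne0\}$. Let $S$ be the support of $\beta^\star$, $s=|S|$ and $S_0=S\cup\{0\}$. Let $\mathcal B_T$ consist of the matrices in $\mathcal B$ that vanish outside the columns $T$. The *oracle estimator* $\hat\beta^o$ minimizes $L$ over $\mathcal B_{S_0}$.

We write $\|\cdot\|$ and $U\cdot W$ for the Euclidean (Frobenius) norm and inner product. For a vector or matrix with $K$ rows, $\|U\|_K=\|U\|/\sqrt K$ is its root mean square across classes.

### 2.2 Global Solution & Oracle Properties

The regularity conditions require a sub-Gaussian design with a nondegenerate second moment, and bounded rows $\beta_k^\star$. The model, including $K\ge2$, $d\ge2$ and $s\ge1$, may change with $n$, subject to
$$K(s+\ell)\ell/n\to0,\qquad \ell=\log(nd).\tag{1}$$
Define
$$\lambda_0=\sqrt{\frac{K+\log d}{n}}+\frac{sK}{n},\qquad\lambda_1=\sqrt{\frac{K\log K+\log d}{n}}+\frac{sK}{n},\qquad\bar m=\frac{c_1n}{K\ell},$$
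where $c_1>0$ is a small constant depending only on the regularity constants. By (1), $s=o(\bar m)$. Also $\lambda_1\asymp\lambda_0$ whenever $K\log K=O(\log d)$, and in particular for fixed $K$.

**Theorem 1** (Consistency). *Under the regularity conditions and (1), $\hat\beta^o$ exists and is unique with probability tending to 1, and $\|\hat\beta^o-\beta^\star\|_K=O_p(\sqrt{sK/n})$.*

The next lemma is deterministic. It replaces the penalty on irrelevant predictors by a charge for their number. Let $m(\beta)$ count the nonzero columns of $\beta$ outside $S_0$.

**Lemma 1** (Sparsity). *Suppose $\max_jn^{-1}\sum_ix_{ij}^2\le C_x$, where $C_x\ge1$. For each $\beta\in\mathcal B$ there is a finitely valued random $\beta'\in\mathcal B$ that agrees with $\beta$ on $S_0$ and satisfies $E\beta'=\beta$, $m(\beta')\le m(\beta)$ and*
$$L(\beta)+\sum_{j\notin S_0}J_\lambda(\|\beta_{(j)}\|_\infty)\ge E\Big\{L(\beta')+\frac{\lambda^2}{2C_x}m(\beta')\Big\}.$$

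Let $I$ be the Fisher information of one observation at $\beta^\star$, viewed as an operator on $\mathcal B_{S_0}$.

**Theorem 2** (Oracle). *Assume the regularity conditions and (1), and fix $\delta\in(0,1)$. There are $C_1,C_2$, depending only on $\delta$, $a$ and the regularity constants, such that if*
$$\lambda\ge C_1\lambda_0,\qquad\min_{j\in S}\|\beta^\star_{(j)}\|_K\ge C_2\lambda,\tag{2}$$
*then parts 1 and 2 hold with probability at least $1-\delta$ for all large $n$.*

1. *(Sparsity) $\hat\beta^o$ has support $S$ and is a local minimizer of $R$ on $\mathcal B$. It is the unique minimizer of $R$ among matrices with support size at most $\bar m$.*
2. *(Global optimality) If also $\lambda\ge C_1\lambda_1$, then $\hat\beta^o$ is the unique minimizer of $R$ over all of $\mathcal B$.*
3. *(Asymptotic normality) If $sK/\sqrt n\to0$, then for every deterministic sequence of nonzero $\alpha\in\mathcal B_{S_0}$,*
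$$\frac{\sqrt n\,\alpha\cdot(\hat\beta^o-\beta^\star)}{(\alpha\cdot I^{-1}\alpha)^{1/2}}\to N(0,1)\quad\text{in distribution.}\tag{3}$$

Hence, if $\lambda/\lambda_1\to\infty$ and $\min_{j\in S}\|\beta^\star_{(j)}\|_K/\lambda\to\infty$, the global minimizer equals $\hat\beta^o$ with probability tending to 1. It then inherits Theorem 1 and part 3.

For fixed $K$, the condition $d^4/n\to0$ implies (1), $sK/\sqrt n\to0$ and $\lambda_1=O(\sqrt{d/n})$. Under our regularity conditions, the theorems of Li and Zhang (2021) are therefore special cases. Condition (1) also permits $\log d=o(\sqrt n)$ when $s$ and $K$ are bounded, and $K=o(n/\log^2n)$ when $s$ is bounded and $d$ is polynomial in $n$.

### 2.3 Sharpness of the Conditions

One family of models gives all three lower bounds. Let $S=\{1,\dots,s\}$ and let $\omega,\varepsilon_1,\dots,\varepsilon_s$ be independent random signs. Put $x_j=\varepsilon_j(1+\omega)/2$ for $j\in S$ and $x_{s+1}=\omega$. The other predictors are independent $N(0,M^2)$ variables.

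Choose the intercepts so that the class probabilities $\pi_k$ at $\mathbf x_S=0$ are proportional to 1 for $k\le K/2$ and to 2 otherwise. The columns in $S$ are arbitrary, subject to $\max_k\|\beta^\star_{k,S}\|^2\log n\to0$. These models satisfy the regularity conditions.

**Theorem 3** (Sharpness). *Assume (1), $d\to\infty$ and $s\le d/2$. There are absolute constants $M\ge1$ and $c>0$ for which the following hold in these models.*

1. *With probability tending to 1, no $\lambda\le c\lambda_0$ makes $\hat\beta^o$ a local minimizer of $R$.*
2. *Suppose $\max_{j\in S}\|\beta^\star_{(j)}\|_K\le c\lambda_0$. With probability tending to 1, there is no $\lambda$ for which $\hat\beta^o$ has support $S$ and minimizes $R$ among matrices with support size at most $s+1$.*
3. *If $s\to\infty$ and $sK/\sqrt n\to\infty$, the left side of (3) tends to $-\infty$ in probability for some $\alpha$.*

The family contains signals of order $\lambda_0$ whenever $s\lambda_0^2\log n\to0$. Up to the logarithm, this is the whole range in which (2) is compatible with bounded rows. Part 3 parallels the dimension condition of Portnoy (1988) for exponential families.

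Part 2 also shows that the supnorm cannot replace $\|\cdot\|_K$ in (2). A column $\mu(1,-1,0,\dots,0)^T$ has supnorm $\mu$ but root mean square $\mu\sqrt{2/K}$. Global optimality can thus fail with supnorms of order $\sqrt K\lambda_0$.

## 3 Computational Algorithms

### 3.1 Choice of Initial Points

The local linear approximation (LLA; Zou and Li, 2008) can miss the global solution. Take independent random signs as predictors, zero intercepts, $s=1$ and $\beta^\star_{(1)}=\mu(1,-1,0,\dots,0)^T$ with $\mu\le1$. Let $\mathbf y_i$ be the indicator vector of $y_i$. At the intercept-only fit,
$$\|\nabla_{(j)}L\|_1\le\Big|\frac1n\sum_ix_{ij}\Big|+\Big\|\frac1n\sum_i\mathbf y_ix_{ij}\Big\|_1\le\frac{2\sinh\mu}{K}+O_p(\lambda_0)$$
uniformly in $j\ge1$. The last step uses Hoeffding's inequality and a union bound over $d$ columns and $2^K$ sign vectors.

Suppose $\lambda\gg\lambda_1$ and $\sqrt K\lambda\ll\mu\ll K\lambda$. The bound is then below $\lambda$, so exact LLA started at the origin stops at the empty model. Yet $\hat\beta^o$ is the global minimizer by Theorem 2.

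### 3.2 A Multi-stage Algorithm

We adapt the multi-stage convex relaxation of Zhang (2013), using the norm that appears in (2). Let $B$ be the row bound in the regularity conditions.

1. **Initialize** $F_0=\emptyset$.
2. **For** $t=1,\dots,\lceil\log_4(2d)\rceil$, let $\beta^{(t)}$ minimize, to within $\lambda^2$,
$$L(\beta)+\lambda\sum_{j\ge1,\ j\notin F_{t-1}}\|\beta_{(j)}\|_K\quad\text{over }\{\beta\in\mathcal B:\max_k\|\beta_k\|\le B+1\},$$
and set $F_t=\{j\ge1:\|\beta^{(t)}_{(j)}\|_K>b\lambda\}$.
3. **Return** the unpenalized fit on the intercept and the last $F_t$.

**Theorem 4.** *There is a constant $b$, depending only on the regularity constants, such that the conclusions of Theorem 2 can be supplemented as follows. For suitable $C_1,C_2$, on the same event of probability at least $1-\delta$, the algorithm returns $\hat\beta^o$.*

## 4 Discussion

The two terms of $\lambda_0$ have different origins. The first is the noise in the scores of irrelevant predictors. The second is the bias of the oracle fit, which an irrelevant predictor can partly absorb.

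The lower bounds are worst-case over designs, so particular designs may allow weaker conditions. For unconstrained minimization, a factor of order at most $\sqrt{\log K}$ separates $\lambda_1$ from $\lambda_0$, and we do not know whether it is needed. We assume sub-Gaussian tails, whereas Li and Zhang (2021) use moment conditions. Data-driven tuning and the support vector machine versions of supSCAD are not treated.

## Appendix

### Regularity Conditions

There are positive constants $\sigma,\kappa,B$, independent of $n$, such that:

1. $\|\theta^T\mathbf x\|_{\psi_2}\le\sigma\|\theta\|$ and $E(\theta^T\mathbf x)^2\ge\kappa\|\theta\|^2$ for all $\theta\in\mathbb R^{d+1}$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.
2. $\max_k\|\beta_k^\star\|\le B$.

### Preliminary Lemmas

The constants $c,C$ depend only on $(\sigma,\kappa,B)$. Those implicit in $O_p$ also depend on the probability level. Throughout, $n$ is large, $\epsilon=sK/n$, and $\mathbb P_n$ is the average over $i$. Put
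$$p_{ik}=p_k(\mathbf x_i;\beta^\star),\quad w_{ik}=Kp_{ik},\quad\mathbf z_i=\mathbf x_{i,S_0},\quad Z_i=K^{-1}\sum_ke^{\beta_k^{\star T}\mathbf x_i}.$$

Let $\phi(t)=e^t-1-t$. Let $h(t)=t^2$ for $|t|\le1$ and $h(t)=2|t|-1$ otherwise. Then $h$ is convex, and for $0\le r\le1$,
$$\phi\ge h/3,\quad h(t-t')\le2h(t)+2h(t'),\quad h(rt)\ge r^2h(t),\quad|t|\le h(t)+\sqrt{h(t)}.$$

**Lemma 2.** *For some constant $c_0\in(0,1]$, with probability tending to 1:*

(a) *$\max_k\mathbb P_nw_k^4$, $\mathbb P_nZ^8$ and $\max_j\mathbb P_nx_j^4$ are at most $C$. Also $\max_{i,j}x_{ij}^2\le C\ell$ and $\max_i\|\mathbf z_i\|^2\le C(s+\ell)$.*

(b) *$\mathbb P_n(\theta^T\mathbf x)^2\le C\|\theta\|^2$ whenever $\theta$ has at most $n/\ell$ nonzero entries.*

(c) *For all $k,l$ and all $\theta$ with $\|\theta\|_1^2\le c_0(n/\ell)\|\theta\|^2$, at least $cn$ indices $i$ satisfy both $\min(w_{ik},w_{il})\ge c$ and $|\theta^T\mathbf x_i|\ge c\|\theta\|$.*

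*Proof.* (a) Since the rows of $\beta^\star$ sum to zero, Jensen's inequality gives $Z\ge1$. Thus $w_k\le e^{\beta_k^{\star T}\mathbf x}$. Also $1/w_k=K^{-1}\sum_le^{(\beta_l^\star-\beta_k^\star)^T\mathbf x}$. Every fixed moment of $w_k$, $1/w_k$ and $Z$ is therefore bounded. Chebyshev's inequality and $K/n\to0$ give the first two bounds. The bounds on the maxima are standard sub-Gaussian tail estimates.

For $r\ge2$, the $r$th moment of $x_j^41\{x_j^2\le C\ell\}$ is at most $(C\ell)^{r-2}Ex_j^{2r+4}\le C'r!(C'\ell)^{r-2}$. By Bernstein's inequality, the empirical means deviate by at most $C(\sqrt{\ell/n}+\ell^2/n)=o(1)$, simultaneously in $j$.

(b) Apply Bernstein's inequality on a $1/2$-net of the unit sphere of each support. There are $e^{O(n)}$ net points in total.

(c) We use the small-ball method (Mendelson, 2015). By the Paley–Zygmund inequality, $P(|\theta^T\mathbf x|\ge2c_2)\ge6c_3$ for unit $\theta$ and some constants $c_2,c_3>0$. Take a $1/c_2$-Lipschitz function $\chi$ between $1\{|t|\ge2c_2\}$ and $1\{|t|\ge c_2\}$. Over the unit vectors in question, symmetrization and contraction give
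$$E\sup_\theta|(\mathbb P_n-E)\chi(\theta^T\mathbf x)|\le C\sup_\theta\|\theta\|_1\sqrt{\ell/n}\le C\sqrt{c_0}\le c_3$$
for small $c_0$. By the bounded differences inequality, with probability tending to 1 each such $\theta$ has at least $4c_3n$ indices with $|\theta^T\mathbf x_i|\ge c_2$.

Markov's inequality gives $P(w_k<c_4)\le c_3/2$ for a small constant $c_4$. By Hoeffding's inequality, every class has at most $c_3n$ indices with $w_{ik}<c_4$. At least $2c_3n$ indices remain. □

From now on the design is assumed to satisfy Lemma 2. Define
$$D_\beta(U)=L(\beta+U)-L(\beta)-\nabla L(\beta)\cdot U,\qquad Q(U)=K^{-1}\sum_kh(\|U_k\|).$$

**Lemma 3.** *There is a constant $c_*>0$ with the following property. If $p_k(\mathbf x_i;\beta)\ge p_{ik}/2$ for all $i,k$, then for every $U\in\mathcal B$,*
$$D_\beta(U)\ge c_*Q(U)-\frac{C\ell}{n}\Big(\sum_{j=0}^d\|U_{(j)}\|_K\Big)^2.$$
*The last term can be omitted if $U$ has at most $c_0n/\ell$ nonzero columns.*

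*Proof.* Let $\tau_k=\log\{p_k(\mathbf x;\beta+U)/p_k(\mathbf x;\beta)\}$, so that $\tau_k-\tau_l=(U_k-U_l)^T\mathbf x$. Then
$$D_\beta(U)=\mathbb P_n\sum_kp_k(\mathbf x;\beta)\phi(\tau_k)\ge\frac1{24K^2}\sum_{k,l}\mathbb P_n\min(w_k,w_l)\,h(\tau_k-\tau_l).\tag{4}$$
If Lemma 2(c) applies to $\theta=U_k-U_l$, as it does in the sparse case, the $(k,l)$ term is at least $ch(\|\theta\|)$. Otherwise $h(\|\theta\|)\le\ell\|\theta\|_1^2/(c_0n)$. In both cases the term is at least $c\{h(\|\theta\|)-\ell\|\theta\|_1^2/(c_0n)\}$.

Since $\sum_lU_l=0$, Jensen's inequality gives $K^{-1}\sum_lh(\|U_k-U_l\|)\ge h(\|U_k\|)$. Minkowski's inequality gives $K^{-1}\sum_k\|U_k\|_1^2\le(\sum_j\|U_{(j)}\|_K)^2$. Combining these bounds proves the lemma. □

We next define a Newton step from $\beta^\star$. Give $n\times K$ arrays the inner product $\langle f,g\rangle=n^{-1}\sum_{i,k}p_{ik}f_{ik}g_{ik}$, with norm $\|\cdot\|_n$. For $U\in\mathcal B_{S_0}$ put
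$$[U]_{ik}=U_k^T\mathbf x_i-\sum_lp_{il}U_l^T\mathbf x_i.$$
Let $V$ be the space of these arrays and $\Pi$ the orthogonal projection onto it. Applying Lemma 3 to $tU$ at $\beta^\star$ and letting $t\to0$ gives the first of the bounds
$$\|U\|_K\le C\|[U]\|_n,\qquad|f_{ik}|\le\sqrt{n\eta_i}\,\|f\|_n\quad(f\in V),\tag{5}$$
where $\eta_i=CK\|\mathbf z_i\|^2/n$. The second follows from $|[U]_{ik}|\le2\sqrt K\|U\|_K\|\mathbf z_i\|$. We have $\max_i\eta_i\le\eta:=CK(s+\ell)/n$, and $\eta\ell\to0$.

Define $\Delta\in\mathcal B_{S_0}$ and related quantities by
$$\xi_{ik}=1\{y_i=k\}/p_{ik}-1,\qquad u=\Pi\xi=[\Delta],\qquad\tilde\beta=\beta^\star+\Delta,\qquad G=K\nabla L(\tilde\beta).$$
Given the design, $\langle\xi,f\rangle=n^{-1}\sum_i(f_{iy_i}-\sum_kp_{ik}f_{ik})$ is a sum of independent centered terms. Its variance is at most $\|f\|_n^2/n$, with equality for $f\in V$.

We use Talagrand's inequality in the following form (Massart, 2000). Let $Y$ be the supremum of the absolute values of a family of sums of independent centered terms. If the terms are bounded by $b_0$ and the sums have variance at most $v_0$, then $Y\le2EY+C(\sqrt{v_0t}+b_0t)$ with probability at least $1-e^{-t}$.

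Consider a family of arrays with $\|f\|_n\le C$ and $\max|f_{ik}|\le C\sqrt{n\eta}$. For $0<t\le3\ell$, it follows that
$$\sup_f|\langle\xi,f\rangle|\le2E\sup_f|\langle\xi,f\rangle|+C\sqrt{t/n}\tag{6}$$
with probability at least $1-e^{-t}$, conditionally on the design.

**Lemma 4.**

(a) *$\max_{i,k}|u_{ik}|$, $\max_k\|\Delta_k\|$ and $\max_k\|G_{k,S_0}\|$ are $o_p(1)$. Also $\|\Delta\|_K\le C\|u\|_n\le C\sqrt\epsilon+O_p(n^{-1/2})$.*

(b) *$\|G_{S_0}\|_K=O_p(\epsilon)$ and $\max_j(\|G_{(j)}\|_K+\|\Delta_{(j)}\|_K)=O_p(\lambda_0)$.*

(c) *If $c_1\le c_0$ is small enough, then with probability tending to 1, $\|G_{k,T}\|\le c_*/2$ for all $k$ and all $|T|\le2\bar m$.*

*Proof.* By (5), $u_{ik}=\langle\xi,f\rangle$ for some $f\in V$ with $\|f\|_n\le\sqrt{n\eta_i}$. Hence (6) and a union bound give $\max|u_{ik}|=O_p(\sqrt{\eta\ell})=o_p(1)$. The sum $u_{ik}$ has variance at most $\eta_i$ and terms bounded by $\sqrt{\eta_i\eta}$, so its conditional fourth moment is at most $C\eta_i^2$.

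Since $\Delta_k^T\mathbf x_i=u_{ik}-K^{-1}\sum_lu_{il}$, Lemma 2(c) gives $\max_k\|\Delta_k\|=o_p(1)$. Moreover $E\|u\|_n^2=\dim(V)/n\le2\epsilon$. Applying (6) to the unit ball of $V$ gives the bound on $\|u\|_n$.

Write $\tilde p_{ik}=p_k(\mathbf x_i;\tilde\beta)=p_{ik}(1+u_{ik}+\rho_{ik})$. Then $G=G'+G''$, where
$$G'_{kj}=\mathbb P_nw_k(u_k-\xi_k)x_j,\qquad G''_{kj}=\mathbb P_nw_k\rho_kx_j.$$

*The remainder $G''$.* Because $\sum_lp_{il}u_{il}=0$, we have $|\rho_{ik}|\le C(u_{ik}^2+\sum_lp_{il}u_{il}^2)$ when $\max|u_{ik}|\le1$. Put $r_k^2=\mathbb P_nw_k^2\rho_k^2$. Then $\max_kr_k=o_p(1)$. The fourth moment bound and $E(w_{1k}^2\eta_1^2)\le C\epsilon^2$ give $K^{-1}\sum_kr_k^2=O_p(\epsilon^2)$. By Lemma 2(b), $\|G''_{k,T}\|\le Cr_k$ whenever $|T|\le n/\ell$.

*The linear part $G'$.* For $v\in\mathbb R^K$ let $f^{v,j}_{ik}=v_kx_{ij}$. Then
$$K^{-1}v^TG'_{(j)}=\langle u-\xi,f^{v,j}\rangle=-\langle\xi,f^{v,j}-\Pi f^{v,j}\rangle.\tag{7}$$
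For $j\in S_0$ this vanishes, since $f^{v,j}$ is an element of $V$ plus an array constant in $k$.

For any $j$ and $\|v\|_K\le1$, Lemma 2(a) and (5) show that $f^{v,j}-\Pi f^{v,j}$ satisfies the hypotheses of (6). Taking $v$ along a coordinate gives $E(G'_{kj})^2\le CK/n$. It also gives $\max_{k,j}|G'_{kj}|\le C\sqrt{K\ell/n}$ with probability tending to 1. Taking the supremum over $\|v\|_K\le1$ in (6), with a union bound over $j$, gives
$$\max_j\|G'_{(j)}\|_K=O_p\big(\sqrt{(K+\log d)/n}\big).$$

By (5), $K^{-1}v^T\Delta_{(j)}=\langle\xi,f\rangle$ for some $f\in V$ with $\|f\|_n\le C\|v\|_K$. The same bounds therefore hold for $\Delta$ in place of $G'$. This completes (a) and (b). Part (c) follows from $\|G_{k,T}\|\le C\sqrt{2c_1}+o_p(1)$. □

With probability tending to 1, $1/2\le\tilde p_{ik}/p_{ik}\le2$ for all $i,k$. For $0\le\gamma\le c_*/2$ and $r\ge0$, we have $\gamma r\le c_*h(r)/2+\gamma^2/(2c_*)$. Apply this to each row and use Lemmas 3 and 4(c). For all $U\in\mathcal B_T$ with $|T|\le2\bar m$,
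$$L(\tilde\beta+U)-L(\tilde\beta)\ge\frac12D_{\tilde\beta}(U)-\frac{\|G_T\|_K^2}{2c_*}\ge\frac{c_*}2Q(U)-\frac{\|G_T\|_K^2}{2c_*}.\tag{8}$$

Larger models need a different argument. The next proof adapts to $K$ classes the method of Chardon et al. (2026), who bound Shtarkov sums in binary logistic regression through hyperplane arrangements.

**Lemma 5.** *With probability tending to 1, $L(\beta)\ge L(\beta^\star)-C\lambda_1^2m(\beta)$ for all $\beta\in\mathcal B$ with $m(\beta)>\bar m$.*

*Proof.* Fix $T\supset S_0$ with $m=|T\setminus S_0|>\bar m$. Let
$$\mathcal S_T=\sum_{y\in\{1,\dots,K\}^n}\ \sup_{\beta\in\mathcal B_T}\prod_ip_{y_i}(\mathbf x_i;\beta).$$
Take independent standard Gumbel variables $\gamma_{ik}$. The product is the probability that, for every $i$, $y_i$ uniquely maximizes $\beta_k^T\mathbf x_i+\gamma_{ik}$ over $k$. Thus $\mathcal S_T$ is at most the expected number of label vectors obtained in this way as $\beta$ ranges over $\mathcal B_T$.

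The label vector is constant on each region of an arrangement of at most $N=nK^2$ affine hyperplanes, in dimension at most $q=2Km$. There are at most $\sum_{r\le q}\binom Nr\le\{e(1+N/q)\}^q$ regions. Since $N/q\le CK^2\ell$, we get $\log\mathcal S_T\le CmK\log(K\ell)$.

Given the design, $\mathcal S_T$ is the mean of $\sup_{\beta\in\mathcal B_T}\exp[n\{L(\beta^\star)-L(\beta)\}]$. By Markov's inequality,
$$n\sup_{\beta\in\mathcal B_T}\{L(\beta^\star)-L(\beta)\}\le CmK\log(K\ell)+2m\ell$$
except with probability $e^{-2m\ell}$. There are at most $d^m$ sets $T$ for each $m$, so these probabilities sum to $o(1)$.

Such sets exist only if $d>\bar m$. In that case $n\le CdK\ell$, and so $\ell\le C\log(Kd)$. Since $K\log\ell\le K\log K+\ell$, the bound is at most $Cm(K\log K+\log d)$. □

### Proof of Theorem 1

By (8), $L$ is coercive on $\mathcal B_{S_0}$. It is strictly convex there, because the $\mathbf z_i$ span $\mathbb R^{s+1}$ by Lemma 2(c). So $\hat\beta^o$ exists and is unique. Put $\hat U=\hat\beta^o-\tilde\beta$ and $\hat D=D_{\tilde\beta}(\hat U)$. By (8) and Lemma 4(b),
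$$c_*Q(\hat U)\le\hat D=O_p(\epsilon^2).\tag{9}$$

To convert this into a norm bound, we show that every row of $\hat U$ is small. The fitted probabilities are
$$\hat p_{ik}=\tilde p_{ik}e^{\hat U_k^T\mathbf x_i-\nu_i},\qquad\nu_i=\log\sum_l\tilde p_{il}e^{\hat U_l^T\mathbf x_i}.$$
The numbers $\nu_i-\sum_l\tilde p_{il}\hat U_l^T\mathbf x_i$ are nonnegative and have average $\hat D$. Hence $\mathbb P_n|\nu|\le\hat D+CK^{-1}\sum_l\|\hat U_l\|=o_p(1)$.

Jensen's inequality gives $K^{-1}\sum_le^{\hat\beta_l^{oT}\mathbf x_i}\ge1$. Therefore $e^{-\nu_i}\le K^{-1}\sum_le^{\tilde\beta_l^T\mathbf x_i}\le2Z_i$ for all $i$, with probability tending to 1. Since $\mathbb P_nZ^8\le C$, uniform integrability gives $\mathbb P_n(e^{-\nu}-1)^4=o_p(1)$.

The columns of $\nabla L$ always sum to zero, so those in $S_0$ vanish at $\hat\beta^o$. With $t_i=\hat U_k^T\mathbf x_i$, the score equation of class $k$ gives
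$$\mathbb P_nK\tilde p_k(e^{t-\nu}-1)t=-G_k^T\hat U_k.$$
For all real $t$ and $\nu$,
$$(e^{t-\nu}-1)t\ge(e^{\min(t,1)-\nu}-1)t\ge h(t)/4-3|e^{-\nu}-1||t|.$$
Lemma 2 and Hölder's inequality now yield
$$ch(\|\hat U_k\|)\le\|\hat U_k\|\Big[\|G_{k,S_0}\|+C\{\mathbb P_n(e^{-\nu}-1)^4\}^{1/4}\Big].$$
The bracket is $o_p(1)$ uniformly in $k$. Together with (9), this gives
$$\max_k\|\hat U_k\|=o_p(1),\qquad\|\hat U\|_K=O_p(\epsilon).\tag{10}$$
Since $\hat\beta^o-\beta^\star=\Delta+\hat U$, Lemma 4(a) finishes the proof. □

### Proof of Lemma 1

For each nonzero column outside $S_0$, put $r_j=\|\beta_{(j)}\|_\infty$ and $q_j=\min(1,C_xr_j/\lambda)$. Independently replace the column by $\beta_{(j)}/q_j$ with probability $q_j$, and by zero otherwise. This is a version of Maurey's random sparsification (Pisier, 1981). It gives $E\beta'=\beta$ and $Em(\beta')=\sum_jq_j$.

The second derivative of $L$ in direction $v$ within column $j$ is the average of $x_{ij}^2$ times a variance of the entries of $v$. It is therefore at most $C_x\|v\|_\infty^2$ everywhere. Replacing one column at a time gives
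$$EL(\beta')-L(\beta)\le\frac{C_x}2\sum_jr_j^2(q_j^{-1}-1)\le\frac{\lambda^2}{2C_x}\sum_jq_j.$$
Finally, $J_\lambda(r_j)\ge\lambda\min(r_j,\lambda/C_x)=\lambda^2q_j/C_x$. □

### Proof of Theorem 2

*Parts 1 and 2.* For a constant $C_\delta$, the following hold together with probability at least $1-\delta$: Lemmas 2 and 5, inequality (8), $\tilde p_{ik}\ge p_{ik}/2$ for all $i,k$, and
$$\max_k\|\tilde\beta_k\|\le B+1,\qquad\max\Big\{\|G_{S_0}\|_K,\ \max_j\|G_{(j)}\|_K,\ \max_j\|\Delta_{(j)}\|_K\Big\}\le C_\delta\lambda_0.\tag{11}$$
Work on this event and take $C_1\ge2C_\delta$. Let $\vartheta=1/(2C_x)$, with the constant $C_x$ supplied by Lemma 2(a). Let $m'(\beta)$ count the $j\in S$ with $\|\beta_{(j)}\|_\infty\le a\lambda$, and put
$$\Psi(\beta)=L(\beta)-L(\hat\beta^o)+\vartheta\lambda^2m(\beta)-\Lambda m'(\beta).$$

First suppose $m=m(\beta)\le\bar m$, and let $U=\beta-\tilde\beta$. Obtain $\beta^\circ$ from $\beta$ by setting to zero the rows with $\|U_k\|>1$. By (11), $\|\tilde\beta-\beta^\circ\|_K^2\le(B+1)^2Q(U)$. Each $j$ counted by $m'$ satisfies
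$$\|\tilde\beta_{(j)}-\beta^\circ_{(j)}\|_K\ge(C_2-1-a)\lambda.$$
Using $L(\hat\beta^o)\le L(\tilde\beta)$ and (8), we obtain for $C_2>1+a$
$$L(\beta)-L(\hat\beta^o)\ge\frac{c_*(C_2-1-a)^2}{2(B+1)^2}\lambda^2m'-\frac{C_\delta^2\lambda_0^2}{2c_*}(m+1).$$
For large $C_1$ and $C_2$, this implies $\Psi(\beta)\ge\vartheta\lambda^2\{m+m'-(m+1)/3\}$, which is positive when $m+m'\ge1$.

When $m=m'=0$, we have $\Psi(\beta)\ge0$, with equality only at $\hat\beta^o$. Since $\Psi(\hat\beta^o)\le0$, it follows that $m'(\hat\beta^o)=0$. So $\hat\beta^o$ has support $S$ and total penalty $s\Lambda$.

Next suppose $m>\bar m$ and $\lambda\ge C_1\lambda_1$. Lemma 5 and $L(\hat\beta^o)\le L(\beta^\star)$ give
$$\Psi(\beta)\ge m(\vartheta\lambda^2-C\lambda_1^2)-s\Lambda>0$$
for large $C_1$, because $s=o(\bar m)$.

For any $\beta$, Lemma 1 gives $R(\beta)-R(\hat\beta^o)\ge E\Psi(\beta')$. If $m(\beta)\le\bar m$ or $\lambda\ge C_1\lambda_1$, the right side is positive unless $\beta'=\hat\beta^o$ almost surely. In that case $\beta=E\beta'=\hat\beta^o$. This proves both uniqueness claims.

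It remains to prove local minimality on $\mathcal B$. Perturbing one column $j\notin S_0$ shows that $v^T\nabla_{(j)}L(\hat\beta^o)+\lambda\|v\|_\infty\ge0$ for every $v$ with zero sum. Near $\hat\beta^o$, the penalty equals $s\Lambda+\lambda\sum_{j\notin S_0}\|\beta_{(j)}\|_\infty$. Convexity of $L$ then gives $R(\beta)\ge R(\hat\beta^o)$ in that neighborhood.

*Part 3.* Let $H$ be the Hessian of $L$ on $\mathcal B_{S_0}$ at $\beta^\star$, so that $U\cdot HU=\|[U]\|_n^2$ and $I=EH$. By (5), the eigenvalues of $H$ are at least $c/K$ with probability tending to 1. As $H$ is always positive semidefinite, the same bound holds for $I$ with a smaller $c$. Also
$$U\cdot IU\le K^{-1}\sum_kE\{w_k(U_k^T\mathbf x)^2\}\le C\|U\|_K^2.$$

Normalize $\alpha\cdot I^{-1}\alpha=1$. By (10), $|\alpha\cdot\hat U|\le C\|\hat U\|_K=o_p(n^{-1/2})$. In Frobenius norm,
$$E\|H-I\|^2\le n^{-1}E\Big(\|\mathbf z\|^4\sum_kp_k^2\Big)\le\frac{Cs^2}{nK}.$$
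So $I^{-1/2}HI^{-1/2}$ is within $O_p(s\sqrt{K/n})=o_p(1)$ of the identity.

Given the design, $\alpha\cdot\Delta=\langle\xi,[H^{-1}\alpha]\rangle$ has variance $\alpha\cdot H^{-1}\alpha/n=\{1+o_p(1)\}/n$. By (5), each summand is at most $\sqrt\eta=o(1)$ times the standard deviation. Lindeberg's theorem gives (3). □

### Proof of Theorem 3

The oracle fit does not involve the Gaussian predictors, so the constants in Lemma 4(a), (9) and (10) can be taken independent of $M$. The same holds for $c$ and $C$ below. Hoeffding's inequality gives $\max_{i,k}|\beta^{\star T}_{k,S}\mathbf x_{i,S}|=o_p(1)$, and hence
$$\max_{i,k}|p_{ik}/\pi_k-1|=o_p(1).\tag{12}$$
Let $v_k=1\{k\le K/2\}-\sum_{l\le K/2}\pi_l$. Then $\sum_k\pi_kv_k=0$, $1/5\le|v_k|\le1$ and $\sum_kv_k\ge2K/15$. Put $b_n=s\sum_kv_k/(2n)\ge\epsilon/15$ and $\hat g=\nabla L(\hat\beta^o)$.

*Step 1: the bias.* Suppose $s\to\infty$. We show that
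$$\sum_k\pi_kv_k\hat U_{k0}=-b_n+o_p(\epsilon),\qquad v^T\hat g_{(s+1)}=b_n+o_p(\epsilon)+O_p(n^{-1/2}).\tag{13}$$

Define the arrays $\tilde t=\log(\tilde p/p)$, $\tau=\log(\hat p/\tilde p)$ and $t=\tilde t+\tau$. Entrywise,
$$\phi(t)=\phi(\tilde t)+e^{\tilde t}\phi(\tau)+(e^{\tilde t}-1)\tau.$$
Since $|\tilde t_{ik}-u_{ik}|\le C\sum_lp_{il}u_{il}^2$, Lemma 4(a) gives $\max|\tilde t_{ik}|=o_p(1)$ and $\|\tilde t-u\|_n=o_p(\sqrt\epsilon)$. By (4), $\langle e^{\tilde t}\phi(\tau),1\rangle=\hat D$. Since $|\tau|\le h(\tau)+\sqrt{h(\tau)}$, we also have $\langle|e^{\tilde t}-1|,|\tau|\rangle\le C(\|\tilde t\|_n\hat D^{1/2}+\hat D)$. Thus (9) yields
$$\langle|\phi(t)-u^2/2|,1\rangle=o_p(\epsilon).$$

We have the exact identity
$$\hat p_{ik}/p_{ik}-1=u_{ik}+[\hat U]_{ik}+\phi(t_{ik})-\sum_lp_{il}\phi(t_{il}).$$
Subtract $\xi$ and take the inner product with $f^{v,j}$ for $j\in\{0,s+1\}$. By (12), $\sum_kp_{ik}v_k=o_p(1)$ uniformly in $i$, so the last term contributes $o_p(\epsilon)$. Therefore
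$$v^T\hat g_{(j)}=\langle u-\xi,f^{v,j}\rangle+\langle[\hat U],f^{v,j}\rangle+\tfrac12\langle u^2,f^{v,j}\rangle+o_p(\epsilon).\tag{14}$$

By (7), the first term is zero for $j=0$ and $O_p(n^{-1/2})$ for $j=s+1$.

By (10) and (12), the second term is $\sum_k\pi_kv_k\hat U_{k,S_0}^T\mathbb P_n(x_j\mathbf z)+o_p(\epsilon)$. In Euclidean norm, $\mathbb P_n\mathbf z=(1,0,\dots,0)^T+o_p(1)$ and $\mathbb P_n\omega\mathbf z=o_p(1)$. Up to $o_p(\epsilon)$, this term is $\sum_k\pi_kv_k\hat U_{k0}$ for $j=0$ and zero for $j=s+1$.

For the third term, let $P$ be the $n\times n$ hat matrix of the $\mathbf z_i$, and let $\zeta_k=(1\{y_i=k\}-p_{ik})_{i\le n}$. The identity $G'_{k,S_0}=0$ says that $P(p_{ik}u_{ik})_{i\le n}=P\zeta_k$. The array $u_{ik}-\sum_l\pi_lu_{il}$ has its columns in the range of $P$, and by (12) it is within $o_p(\|u\|_n)$ of $u$. Using (12) again, the array with columns $P\zeta_k/\pi_k$ is also within $o_p(\|u\|_n)$ of $u$. Hence
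$$\langle u^2,f^{v,0}\rangle=n^{-1}\sum_kv_k\|P\zeta_k\|^2/\pi_k+o_p(\epsilon).$$

Given the design, $\|P\zeta_k\|^2/\pi_k$ has mean $(s+1)\{1-\pi_k+o_p(1)\}$, uniformly in $k$. Since $P_{ii}\le Cs/n$, its variance is at most
$$C\Big(\sum_iP_{ii}^2/\pi_k+\sum_{i\ne i'}P_{ii'}^2\Big)\le Cs.$$
The weighted sum therefore has standard deviation at most $CK\sqrt s/n=o(\epsilon)$. This gives $\langle u^2,f^{v,0}\rangle=2b_n+o_p(\epsilon)$.

The arrays $f^{v,0}$ and $f^{v,s+1}$ differ only where $\omega_i=-1$, and there $u_{ik}$ involves only $\Delta_{(0)}$. Their inner products with $u^2$ thus differ by at most $C\|\Delta_{(0)}\|_K^2$. This is $O_p(K/n)=o_p(\epsilon)$ by the proof of Lemma 4. Since $\hat g_{(0)}=0$, (14) gives (13).

For part 3, let $\alpha$ have intercept column $(\pi_kv_k)_k$ and all other columns zero. The eigenvalue bounds on $H$ and $I$ give $\alpha\cdot I^{-1}\alpha\le C$ and $\alpha\cdot\Delta=O_p(n^{-1/2})$. The first relation in (13) then proves the claim.

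*Step 2: the tuning parameter.* Either form of optimality in parts 1 and 2 implies $|\theta^T\hat g_{(j)}|\le\lambda\|\theta\|_\infty$ for $j>s$ and all $\theta\in\mathbb R^K$ with zero sum. Centering the sign vector of $\hat g_{(j)}$ gives $\|\hat g_{(j)}\|_1\le2\lambda$.

Condition on the labels and the first $s+1$ predictors. The vectors $\hat g_{(j)}$, $j>s+1$, are then i.i.d. $N(0,M^2\Gamma/n)$, where $\Gamma=\mathbb P_n(\hat p-\mathbf y)(\hat p-\mathbf y)^T$.

Let $n_k$ be the size of class $k$. The intercept equations and Chernoff's bound give $\Gamma_{kk}\le2n_k/n\le C/K$ for all $k$, with probability tending to 1. Pinsker's inequality, (9), Lemma 4(a) and (12) give $\mathbb P_n\|\hat p-\pi\|_1=o_p(1)$. Since $\pi_k\le2/3$ and $|v_k|\ge1/5$, we get $\operatorname{tr}\Gamma\ge c$ and $v^T\Gamma v\ge c$. In particular, $\sum_k\Gamma_{kk}^{1/2}\ge c\sqrt K$.

The second moment of $\|\hat g_{(j)}\|_1$ is at most $\pi/2$ times its squared mean. By the Paley–Zygmund inequality, $\|\hat g_{(j)}\|_1\ge cM\sqrt{K/n}$ with probability at least $c$. There are at least $d/2-1\to\infty$ independent columns, so one of them satisfies this with probability tending to 1. Likewise, the Gaussian maximum $\max_jv^T\hat g_{(j)}$ is at least $cM\sqrt{\log d/n}$.

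Along any subsequence with $\epsilon\ge\sqrt{(K+\log d)/n}$, both $s$ and $\sqrt n\epsilon$ diverge. There (13) gives $\|\hat g_{(s+1)}\|_1\ge c\epsilon$. Consequently, with probability tending to 1, either form of optimality forces
$$\lambda\ge c\Big\{M\sqrt{(K+\log d)/n}+\epsilon\Big\}.\tag{15}$$
This proves part 1, after decreasing $c$.

*Step 3: the signal.* Suppose $\hat\beta^o$ has support $S$ and is optimal as in part 2. Fix $j\in S$. Since $\hat g_{(j)}=0$, slightly shrinking column $j$ would lower $R$ unless its penalty equals $\Lambda$. Deleting the column cannot lower $R$ either. Using $\log r\le r-1$ to bound the increase in $L$, we obtain
$$\Lambda\le\mathbb P_n\sum_k\hat p_k\phi(-\hat\beta^o_{kj}x_j)\le C\sum_k\frac{n_k}n(\hat\beta^o_{kj})^2\le C\|\hat\beta^o_{(j)}\|_K^2.$$
Here we used $|x_j|\le1$ and $\max_{k,\,j\in S}|\hat\beta^o_{kj}|=o_p(1)$.

Average over $j\in S$, and use Lemma 4(a), (10) and $d\to\infty$. With probability tending to 1,
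$$\lambda^2\le C\max_{j\in S}\|\beta^\star_{(j)}\|_K^2+C(K+\log d)/n.$$
For a large absolute constant $M$, (15) makes the last term at most $\lambda^2/2$. Then (15) gives $\max_{j\in S}\|\beta^\star_{(j)}\|_K\ge c'\lambda_0$ for an absolute constant $c'>0$. Part 2 follows with any $c<c'$. □

### Proof of Theorem 4

Work on the event used for Theorem 2. Let $e_t=|F_t\triangle S|$, so $e_0=s$, and suppose inductively that $e_{t-1}\le s$. Put
$$U=\beta^{(t)}-\tilde\beta,\qquad N=\sum_{j\notin S_0\cup F_{t-1}}\|U_{(j)}\|_K.$$
By (11), $\tilde\beta$ is feasible. Comparing objective values and using $C_\delta\lambda_0\le\lambda/2$ gives
$$D_{\tilde\beta}(U)+\lambda N/2\le\lambda(\sqrt{e_{t-1}}+1)\|U\|_K+\lambda^2.\tag{16}$$
Since $D_{\tilde\beta}\ge0$, it follows that $\sum_j\|U_{(j)}\|_K\le C\sqrt s\|U\|_K+2\lambda$.

The constraint gives $Q(U)\ge\|U\|_K^2/(2B+2)$. Lemma 3 and $s\ell/n\to0$ therefore imply $D_{\tilde\beta}(U)\ge c\|U\|_K^2-\lambda^2$. Substituting into (16) gives
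$$\|U\|_K^2\le C_3\lambda^2(e_{t-1}+1),$$
where $C_3$ depends only on the regularity constants.

Take $b=2\sqrt{C_3}$ and $C_2\ge2b+1$. Every $j\in F_t\triangle S$ then has $\|U_{(j)}\|_K\ge b\lambda$, so $e_t\le(e_{t-1}+1)/4\le s$. Hence $e_t\le4^{-t}s+1/3$, which is below 1 at the last stage. The final set is $S$, and the algorithm returns $\hat\beta^o$. □
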